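# The Sample Complexity of Merging Local Latent Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods fit latent trees on small groups of variables and merge the results. Their guarantees concern groups read off a minimum spanning tree. We ask which other families of groups can be merged, and at what cost when each group has its own samples. For trivalent trees with $p$ observed variables and $k$ states per node, the group marginals determine the model exactly when every hidden node is the joining point of a triplet inside some group. If groups have bounded diameter and edges are well conditioned, $O(p)$ samples per group recover the tree. In the worst case the parameters need $\Theta(p)$ samples when $k=2$, but $\Theta(\kappa^p)$ when $k\ge3$, where $\kappa>1$ bounds the ratio of canonical correlations on an edge. On hidden Markov chains we determine the cost of each family up to a factor $\log p$. The exponential cost disappears for chordal families, which include spanning tree neighborhoods, and for randomly perturbed chains.

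## 1 INTRODUCTION

A latent tree model explains the dependence among observed variables by hidden variables arranged on a tree. Huang et al. (2019) learn such a model in pieces. They form groups from the neighborhoods of a minimum spanning tree (MST), estimate structure and parameters within each group, and merge the local models.

Each local step reads only one group. It is therefore natural to use this strategy when the variables are never observed together, for example when clinics record different panels of tests. The groups are then imposed by the data and need not resemble MST neighborhoods. This raises three challenges.

1. **Challenge 1: Identifiability.** Which families of group marginals determine the whole model?
2. **Challenge 2: Error propagation.** If every local model is easy to learn and the merge is unique, is the merged model easy to learn?
3. **Challenge 3: Recognizing good families.** What property of the groups governs the cost?

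For exact scalar distances, Grünewald et al. (2018) prove that one triplet per hidden node determines the tree. Polynomial sample guarantees for transition matrices, starting with Mossel and Roch (2006), let the learner choose its triplets. To our knowledge, Challenges 2 and 3 have not been studied for the parameters. Appendix A discusses related work.

**Summary of Contributions.** **(1)** We characterize the families that identify the model. This is a short step from known results. **(2)** Our main result determines the worst-case cost of merging up to a constant factor. It is linear in $p$ for two states and exponential for three or more, although the tree itself always needs only $O(p)$ samples. **(3)** We introduce the *linking length* of a family. It gives a lower bound on every tree, tight up to $\log p$ on chains. **(4)** We prove logarithmic cost for chordal families and polynomial cost for randomly perturbed chains.

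## 2 LATENT TREE GRAPHICAL MODEL

Let $\mathcal T$ be a tree with observed leaves $\mathcal X$, $|\mathcal X|=p\ge8$. All other nodes are hidden and have three neighbors. Each node $v$ carries a variable $y_v\in\{e_1,\dots,e_k\}$, and these variables are Markov on $\mathcal T$. Write $|uv|$ for the number of edges between $u$ and $v$.

The *joining point* of three leaves is the node common to the three paths between them. A *chain* is a path $v_1,\dots,v_p$ with $v_1=x_1$, $v_p=x_p$, and a leaf $x_j$ attached to every other $v_j$. It carries a time-inhomogeneous hidden Markov model.

Let the row vector $\pi_v$ be the law of $y_v$, and let $P_{uv}$ be the row-stochastic transition matrix from $u$ to $v$. Put $n=k-1$. Fix $U\in\mathbb R^{k\times n}$ with orthonormal columns orthogonal to $\mathbf 1$, and set
$$M_{uv}=U^\top P_{uv}U,\qquad \Sigma_{uv}=U^\top\operatorname{Cov}(y_u,y_v)\,U .$$
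The rows of $U^\top P_{uv}$ sum to zero. Hence, for $v$ on the path from $u$ to $w$,
$$M_{uw}=M_{uv}M_{vw},\qquad \Sigma_{uw}=M_{vu}^\top\Sigma_{vv}M_{vw}.\tag{1}$$
Also $\det M_{uv}=\det P_{uv}$ and $P_{uv}=\mathbf 1\pi_v+(I-\mathbf 1\pi_u)UM_{uv}U^\top$. So it suffices to estimate the marginals and one matrix $M_{uv}$ per edge.

The *canonical correlations* of $u,v$ are the singular values of $\Sigma_{uu}^{-1/2}\Sigma_{uv}\Sigma_{vv}^{-1/2}$. Minus the logarithm of their product is the multivariate information distance $\operatorname{dist}(u,v)$. By (1) it is additive along paths.

**Assumption 2.1 (Regular Model).** On every edge, in both directions, the entries of $P_{uv}$ and $|\det P_{uv}|$ are at least $\alpha$. The largest canonical correlation on an edge is at most $\kappa$ times the smallest. We take $\kappa=1$ when $k=2$ and $\kappa>1$ when $k\ge3$.

*Remark:* Every marginal probability is then at least $\alpha$. Every edge has length at least $\alpha$, since $|\det P_{uv}|\le1-k\alpha$ in both directions. The matrices $M_{uv}$, $\Sigma_{uv}$ and their inverses are bounded when $|uv|$ is bounded. Finally, canonical correlations are the singular values of $z\mapsto zP_{uv}$ on vectors with sum zero, in the norms $(\sum_i z_i^2/\pi(i))^{1/2}$. These norms are within a factor $\alpha^{-1/2}$ of the Euclidean norm, so
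$$\|M_{uv}\|\,\|M_{uv}^{-1}\|\le\alpha^{-1}\kappa^{|uv|}.\tag{2}$$

**Assumption 2.2 (Local Groups).** $\mathcal G$ is a set of subsets of $\mathcal X$, called groups. Any two leaves in a group are at most $D$ edges apart.

**Definition 2.3.** A pair or triplet is *available* if it lies inside a group. $\mathcal G$ *covers* $\mathcal T$ if every hidden node is the joining point of an available triplet.

**Learning objective.** The learner knows $\mathcal G$ and receives $N$ samples of each group, all independent. Its output is *$\varepsilon$-accurate* if the tree is correct and, after relabeling hidden states, all marginals and edge transition matrices are within $\varepsilon$ entrywise. Sample complexity refers to achieving this with probability $0.9$ on every regular model.

Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $k,\alpha,\kappa,D$. We assume $\varepsilon\le c$. So that the class contains our examples, we assume $D\ge6$ and $\alpha\le(8k\kappa)^{-k}$.

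## 3 APPROACH OVERVIEW

The following family shows the difficulty.

**Example 3.1 (Interleaved Chain).** On a chain, take the $p-2$ groups
$$\{x_1,x_2,x_3\},\qquad\{x_{j-2},x_j,x_{j+2}\}\ \ (3\le j\le p-2),\qquad\{x_{p-2},x_{p-1},x_p\}.$$
They cover the tree and have diameter at most six. Even and odd positions meet only at the ends.

To compute the middle edge, we walk to an end along one parity and return along the other. Errors in information distances add along this walk. Errors in matrices are conjugated by long products, and by (2) they can grow like $\kappa^{p/2}$.

No estimator avoids this growth in the worst case. Our lower bound changes the basis at the nodes of one parity, using shears that intertwine with the transition matrices and shrink geometrically toward both ends. This alters the middle edge while leaving all but two groups exactly unchanged. A shear needs two dimensions, which is why the threshold is $k=3$.

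## 4 STRUCTURE LEARNING

Groups have at most $2^D$ leaves, and each leaf lies in at most $C$ groups. We can therefore give each of the $O(p)$ available pairs and triplets its own $\lfloor cN\rfloor$ samples. Their estimates are then independent.

**Lemma 4.1 (Local Distances).** For an available triplet $\tau$ with joining point $h$, and $a\in\tau$, there is an estimate $\hat\ell(\tau,a)$ of $\operatorname{dist}(h,a)$ whose error $\xi(\tau,a)$ satisfies
$$|\mathbb E\xi|\le C/N,\qquad \Pr(|\xi|>t)\le Ce^{-cNt^2}.$$
The same holds for the distance of an available pair.

Procedure 1 is a thresholded form of the cherry-picking algorithm of Grünewald et al. (2018, Proposition 2.2).

> **Procedure 1: Structure merge**
>
> Fix a leaf $x$ and an order on the available triplets. Maintain a forest whose roots $v$ have leaf sets $\mathcal X_v$ partitioning $\mathcal X\setminus\{x\}$, with heights $H_v(a)$ for $a\in\mathcal X_v$. Start with singletons of height zero. While there are at least two roots:
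>
> 1. Call an available triplet *live* if no two of its leaves lie in the same $\mathcal X_v$.
> 2. For live $\tau$ and $a\in\tau\cap\mathcal X_v$, put $s(\tau,v)=\hat\ell(\tau,a)-H_v(a)$. Call $\tau$ *tight* at $v$ if this score is within $\alpha/2$ of the smallest score at $v$.
> 3. Take the first $\tau$ that is tight at two roots. Give them a parent $h$ and set $\tau_h=\tau$. For each child $v$, give $hv$ length $s(\tau,v)$ and set $H_h=H_v+s(\tau,v)$ on $\mathcal X_v$.
>
> Attach $x$ to the last root $h$ with length $\hat\ell(\tau_h,x)$.

**Lemma 4.2.** If $\mathcal G$ covers $\mathcal T$ and $N\ge Cp/\varepsilon^2$, then with probability $0.99$ Procedure 1 returns $\mathcal T$ with all edge lengths within $\varepsilon$.

The proofs are in Appendices B and C.

## 5 PARAMETER ESTIMATION

**Lemma 5.1 (Local Parameters).** For an available triplet $\tau$ with joining point $h$, we can estimate $\pi_h$ and the three matrices $M_{ha}$, $a\in\tau$, up to one relabeling of $h$. The error exceeds $t$ with probability at most $Ce^{-cNt^2}$. The same tail bound holds for leaf marginals and for $\Sigma_{ab}$ on available pairs.

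This is standard, and Appendix B includes a proof. For each hidden $h$ we decompose only the first available triplet $\tau_h$ with joining point $h$. That decomposition fixes the labels of $h$.

**Lemma 5.2 (Propagation).** Root $\mathcal T$ at any node $o$. Let $w_0,\dots,w_L$ be nodes such that $w_L$ is a child of $w_0$, and consecutive nodes are an ancestor and a descendant at most $D$ edges apart. At step $s$, suppose the matrix $M$ from the upper node to the lower is known within $\eta_s$. Multiply these estimates in order, inverting them on upward steps. If
$$\Xi=\sum_{s=1}^L\kappa^{|w_0w_{s-1}|}\eta_s\le c,$$
then the product is within $C\Xi$ of $M_{w_0w_L}$.

*Proof.* Put $R_s=M_{ow_0}^{-1}M_{ow_s}$. Cancelling the common part of the two paths and using (2) gives $\|R_s\|\|R_s^{-1}\|\le C\kappa^{|w_0w_s|}$. The $s$th estimated factor is $(I+\Delta_s)R_{s-1}^{-1}R_s$ with $\|\Delta_s\|\le C\eta_s$. The product therefore equals
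$$\Big[\prod_{s=1}^L\big(I+R_{s-1}\Delta_sR_{s-1}^{-1}\big)\Big]M_{w_0w_L}.$$
The bracket is within $e^{C\Xi}-1$ of $I$. ∎

## 6 MERGING ALONG WALKS

Lemma 5.2 needs a walk between the endpoints of each edge. We use two kinds.

**Walks along legs.** Given a root, the *leg graph* joins each hidden $h$ to the leaves of $\tau_h$ below it. Thus $h$ has exactly one leg into the subtree of each child. By induction, $h$ and its descendants induce a tree in the leg graph. This tree contains a path from $h$ to each child.

**Walks along a path.** Let $v_1,\dots,v_m$ be a path between two leaves. A leaf has *index* $j$ if its nearest node on the path is $v_j$. The *index graph* joins $j<j'$ whenever some available pair $a,b$ has these indices. In that case $j'-j\le D$, and by (1),
$$\Sigma_{ab}=M_{v_ja}^\top\Sigma_{v_jv_j}M_{v_jv_{j'}}M_{v_{j'}b}.\tag{3}$$
So the pair reveals $M_{v_jv_{j'}}$ once the side branches are known.

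If $\mathcal G$ covers $\mathcal T$, the triplets $\tau_{v_2},\dots,\tau_{v_{m-1}}$ show that every $j<m$ has a larger neighbor and every $j>1$ has a smaller one. In particular the index graph is connected.

**Definition 6.1.** The *linking length* $\mu$ of a covering family is the least positive integer with the following property. For every leaf-to-leaf path and every $i$, the indices $i$ and $i+1$ are connected in the subgraph of the index graph induced on $[i-\mu,\,i+1+\mu]$.

In Example 3.1, every change of parity uses index $2$ or $p-1$, so $\mu\ge\lfloor p/2\rfloor-2$.

## 7 THEORETICAL GUARANTEES

**Theorem 7.1 (Identifiability).** Consider models on trivalent trees with positive invertible edge matrices, and any family $\mathcal G$. The group marginals of a model determine its tree and parameters, up to hidden labels, if and only if $\mathcal G$ covers its tree.

From now on, Assumptions 2.1 and 2.2 hold and $\mathcal G$ covers $\mathcal T$.

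**Theorem 7.2 (Worst-Case Sample Complexity).** Over all such trees and families, the sample complexity is
$$\Theta(p/\varepsilon^2)\quad\text{if }k=2,\qquad\qquad\Theta(\kappa^p/\varepsilon^2)\quad\text{if }k\ge3 .$$
The upper bounds hold with the tree unknown. The lower bounds hold for Example 3.1 with the tree given.

Together with Lemma 4.2, this separates structure from parameters exponentially. The next theorem treats one family at a time.

**Theorem 7.3 (Linking Length).** Fix $\mathcal T$ and $\mathcal G$, both known to the learner. Put $V=\mu$ if $k=2$, and $V=\kappa^{2\mu}$ if $k\ge3$.

- (a) If $\mu\ge2$, then $cV/\varepsilon^2$ samples are necessary.
- (b) If $\mathcal T$ is a chain, then $CV\log p/\varepsilon^2$ samples suffice.
- (c) On every tree, $p^{C\mu}/\varepsilon^2$ samples suffice.

*Remark:* The two models that prove (a) differ in the joint law of two nearby observed variables. The bound therefore also applies to learners that only predict observed marginals.

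Call $\mathcal G$ *chordal* if the graph of available pairs has no induced cycle of length four or more. For the closed neighborhoods of a spanning tree, this graph is the square of that tree, which is chordal.

**Theorem 7.4 (Chordal Families).** If $\mathcal G$ is chordal, then $C\log p/\varepsilon^2$ samples suffice, with the tree unknown.

The last theorem shows that exponential cost on chains requires finely tuned parameters.

**Theorem 7.5 (Perturbed Chains).** Start with any model on a chain. Add $UG_jU^\top$ to each $P_{v_jv_{j+1}}$, where all entries of all $G_j$ are independent and uniform on $[-\rho,\rho]$, $0<\rho\le1$. Keep $\pi_{x_1}$ and the matrices $P_{v_jx_j}$ fixed, and suppose every outcome is regular. Then $(p/\rho)^C/\varepsilon^2$ samples give an $\varepsilon$-accurate output with probability $0.9$ over the perturbation and the data.

| Setting | $k=2$ | $k\ge3$ |
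|---|---|---|
| Chordal family | $O(\log p)$ | $O(\log p)$ |
| Given family on a known chain, up to $\log p$ | $\mu$ | $\kappa^{2\mu}$ |
| Worst case | $\Theta(p)$ | $\Theta(\kappa^p)$ |
| Perturbed chain | $O(p)$ | $(p/\rho)^{O(1)}$ |

*Table 1: Samples per group for parameter estimation at fixed accuracy.*

**Scope.** The lower bounds use the independence of samples across groups, so they do not apply when all variables are observed jointly. For a given family on a general tree, the exponents in Theorem 7.3(a) and (c) for $k\ge3$ differ by a factor of order $\log p$. We do not close that gap, and we prove Theorem 7.5 only for chains.

# Appendix

## A RELATED WORKS

MST neighborhoods were introduced as groups by Choi et al. (2011), and Huang et al. (2019) process them in parallel. Anandkumar et al. (2011) and Zhang and Tan (2021) give structure guarantees for multivariate nodes. These methods have access to all pairs.

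Chang (1996) showed that triplet marginals identify transition matrices and that pair marginals need not. Mossel and Roch (2006) made his eigenvector argument quantitative. Lemma 5.1 is that argument.

The closest work concerns *triplet covers*, introduced by Dress et al. (2012). Huber et al. (2017) show that for covers of minimum size the missing distances can be filled in one quartet at a time, which is a precursor of Theorem 7.4. Grünewald et al. (2018) prove uniqueness and give an algorithm for all covers. These papers treat exact scalar distances, for which the effect behind our exponential bound does not occur. Vinci et al. (2019) study Gaussian graphical models observed in separate blocks.

Our lower bound builds a solution of a linear recurrence that decays in both directions. Such solutions are the classical obstruction to exponential dichotomy (Palmer, 1984). Appendix H uses a finite version of the flags of Oseledets (1968), within the smoothed framework of Spielman and Teng (2004).

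## B LOCAL ESTIMATES

**Proof of Lemma 4.1.** The distance is a smooth function of the pair law near the compact set of admissible laws. Extend it from this set to a compactly supported $C^2$ function, and evaluate that function at the empirical law. Taylor's theorem bounds the bias by $C/N$. The Lipschitz property and Hoeffding's inequality give the tail. For $\tau=\{a,b,b'\}$, use
$$2\operatorname{dist}(h,a)=\operatorname{dist}(a,b)+\operatorname{dist}(a,b')-\operatorname{dist}(b,b').\qquad∎$$

**Proof of Lemma 5.1.** Let $\tau=\{a,b,b'\}$. Its parameters lie in the compact set where $\pi_h\ge\alpha$ and the three stochastic matrices have determinant at least $\alpha^D$ in absolute value.

Put $J^w=\mathbb E[y_ay_b^\top\langle w,y_{b'}\rangle]$. Then
$$J^w(J^{\mathbf 1})^{-1}=P_{ha}^\top\operatorname{diag}(P_{hb'}w)P_{ha}^{-\top}.$$
Choose $w$ so that the eigenvalues are distinct. The rows of $P_{ha}$ are the eigenvectors, scaled to sum to one. Then $\pi_h=\pi_aP_{ha}^{-1}$, and the pair laws give $P_{hb}$ and $P_{hb'}$.

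These formulas remain valid and smooth for nearby laws. So the map from laws to parameters modulo relabeling is locally Lipschitz on a compact set, and hence Lipschitz. Return parameters whose law is nearest to the empirical law, and apply Hoeffding's inequality. For $\pi_a$ and $\Sigma_{ab}$, use empirical values. ∎

## C PROOF OF LEMMA 4.2

Root $\mathcal T$ at $x$. Suppose the current forest has at least two roots and consists of complete subtrees of $\mathcal T$.

If a live triplet meets $\mathcal X_v$, its joining point $g$ lies outside the subtree of $v$. Its score therefore estimates $\operatorname{dist}(g,v)$. Every available triplet joined at the parent of $v$ is live and meets $\mathcal X_v$, and one exists by covering. Every other joining point is farther from $v$ by at least $\alpha$.

Hence, if score errors are below $\alpha/4$, a triplet is tight at $v$ exactly when it is joined at the parent of $v$. Some two roots are siblings, so the next merge exists and is correct. Moreover, $\tau_h$ is the first available triplet joined at $h$, which does not depend on the data.

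The leg graph of these fixed triplets is a tree on all nodes except $x$. Define $Z$ on it, up to a constant, by $Z(a)-Z(h)=\xi(\tau_h,a)$. By induction over the merges, an edge $hv$ receives length $\operatorname{dist}(h,v)+Z(v)-Z(h)$, and
$$H_v(a)=\operatorname{dist}(v,a)+Z(a)-Z(v).$$
So all score and length errors are at most $\max|\xi|+\max Z-\min Z$, provided this quantity is below $\alpha/4$.

Suppress the hidden nodes of the leg graph, each of which has degree two. This gives a tree with $p-2$ edges. The increments of $Z$ on these edges are independent, with mean and variance $O(1/N)$.

Traverse this tree depth first. The value of $Z$ at the current vertex, relative to the start, is the sum over edges entered so far minus the sum over edges exited so far. Both are partial sums in fixed orders. Kolmogorov's inequality bounds all these sums by $C(\sqrt{p/N}+p/N)$ with probability $0.995$.

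A union bound gives $\max|\xi|\le C\sqrt{\log p/N}$ with the same probability, which also controls $Z$ at hidden nodes. Taking $N\ge Cp/\varepsilon^2$ completes the proof. ∎

## D PROOF OF THEOREM 7.1

**Sufficiency.** We use Theorem 2.1 of Grünewald et al. (2018). It states that if a set of leaf pairs contains, for every internal node of a trivalent tree, the three pairs of a triplet joined there, then the distances on those pairs determine the tree and its positive edge lengths among all positively weighted trees on these leaves with no node of degree two.

The group marginals give these distances, so they determine $\mathcal T$. Appendix B recovers the parameters of each $\tau_h$ exactly. Lemma 5.2, applied with zero errors to the leg graph, recovers every edge.

**Necessity.** Suppose no available triplet is joined at $h$. Let $u_1,u_2,u_3$ be its neighbors. Let $z$ be the unit column vector $\sqrt{\pi_h}$, and put $B_i=\operatorname{diag}(z)P_{hu_i}$.

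Choose an orthogonal $O$ close to $I$ such that $z'=Oz$ is not a permutation of $z$. Set
$$\pi'_h(j)=z'(j)^2,\qquad P'_{hu_i}=\operatorname{diag}(z')^{-1}OB_i .$$
These matrices are positive and invertible, and they are stochastic because $B_i\mathbf 1=z$. For $i\ne j$, the joint law of $u_i,u_j$ is still $B_i^\top B_j$.

Keep the conditional law of each branch given $u_i$. Every group meets at most two branches, so its marginal is unchanged. The law of $h$ has changed beyond relabeling. ∎

## E LOWER BOUNDS

We prove Theorem 7.3(a). Applied to Example 3.1, it gives both lower bounds of Theorem 7.2.

By minimality of $\mu$, there are a path $v_1,\dots,v_m$ and an index $i$ such that $i$ and $i+1$ are disconnected within $W=[i-\mu+1,i+\mu]$. Let $A$ be the component of $i$ in the index graph induced on $W$.

**Two models.** All marginals will be uniform, and all edge matrices will have the form $k^{-1}\mathbf 1\mathbf 1^\top+UMU^\top$ with $\|M\|\le1/(2k)$. Such a matrix is doubly stochastic with entries at least $1/(2k)$. Its canonical correlations are the singular values of $M$.

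Put $\theta=1/(8k)$, and use $M=\theta I$ off the path. On the edge $v_jv_{j+1}$, the first model uses $M_j$ and the second uses $M'_j=\gamma_j^{-1}M_j\gamma_{j+1}$, where $\gamma_j=I$ for $j\notin A$. Thus
$$M'_{v_jv_{j'}}=\gamma_j^{-1}M_{v_jv_{j'}}\gamma_{j'}\qquad(j<j').\tag{4}$$

The law of a group depends on the path only through these matrices for its consecutive indices, and this dependence is Lipschitz. All its outcomes have probability at least $c$. If these matrices change by at most $\delta$, its Kullback–Leibler divergence is therefore at most $C\delta^2$.

A group with a single index, or with no index in $A$, is unchanged. Call any other group *inner* if all its indices lie in $A$, and *mixed* otherwise.

A mixed group has an index in $A$ and an index outside $W$, because $A$ is a component. The path between the corresponding leaves crosses an end of $W$. So there are at most $C$ mixed groups, and all their indices satisfy $|j-i|\ge\mu-D$. There are at most $C\mu$ inner groups.

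**The case $k\ge3$.** Take $0<t\le1$ with $(1+t)^4\le\sqrt\kappa$. Define
$$s_0=t,\qquad\kappa_r=\frac{\kappa}{(1+s_r)^4},\qquad s_{r+1}=\frac{s_r}{\kappa_r}.$$
Inductively $\kappa_r\ge\sqrt\kappa$, so $\sum_rs_r\le C$. Consequently
$$s_r=t\kappa^{-r}\prod_{q<r}(1+s_q)^4\le Ct\kappa^{-r}.$$
For $r\ge0$, set
$$M_{i+r}=\theta\operatorname{diag}(1,\kappa_r^{-1},1,\dots,1),\qquad M_{i-r-1}=\theta\operatorname{diag}(\kappa_r^{-1},1,\dots,1).$$
Let $g_j=I+s_{|j-i|}\,e_1e_2^\top$, and put $\gamma_j=g_j$ for $j\in A$.

Both models are regular. Their matrices have norm at most $4\theta$ and determinant at least $\theta^n/\kappa\ge\alpha$. An edge built from $\kappa_r$ has condition number at most $(1+s_r)^4\kappa_r=\kappa$.

Direct multiplication gives $M_jg_{j+1}=g_jM_j$ on both sides of $i$. By (4), every inner group has exactly the same law in the two models. For mixed groups, $\delta\le Ct\kappa^{-\mu}$. The divergence between the two complete data sets is at most $CNt^2\kappa^{-2\mu}$.

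**The case $k=2$.** For $0<t\le1$, take $M_j=\theta$ and
$$\gamma_j=\exp\big(t(1-|j-i|/\mu)_+\big)\qquad(j\in A).$$
Both models are regular. Inner and mixed groups have $\delta\le Ct/\mu$. The total divergence is at most $CNt^2/\mu$.

**Conclusion.** In both cases $\|M_i-M'_i\|\ge ct$, since $i\in A$ and $i+1\notin A$. By covering, there are leaves $a,b$ with indices $i,i+1$, within $D$ edges of $v_i,v_{i+1}$ respectively. Identity (3) holds for this pair whether or not it is available. It shows that $\Sigma_{ab}$ differs by at least $ct$ between the models.

If one output were $\varepsilon$-accurate for both models, these covariances would differ by at most $C\varepsilon$. Taking $t$ to be a large multiple of $\varepsilon$ excludes this.

A successful learner thus forces the data distributions to have total variation distance at least $0.8$. Pinsker's inequality gives $Nt^2/V\ge c$. ∎

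## F UPPER BOUNDS

**Theorem 7.2, $k=2$.** Lemma 4.2 gives the tree and its edge lengths, and Lemma 5.1 gives all marginals. These determine
$$|M_{uv}|=e^{-\operatorname{dist}(u,v)}\sqrt{\Sigma_{vv}/\Sigma_{uu}}$$
within $C\varepsilon$. The sign of $M_{uv}$ is the product of the signs along a path in the leg graph. Each leg has $|M_{ha}|\ge c$, so with probability $0.99$ all estimated signs are correct.

**Theorem 7.2, $k\ge3$.** First recover $\mathcal T$ from $Cp\le C'\kappa^p$ samples. Root it at a center $o$, which is hidden. Let $\eta_h$ be the error of Lemma 5.1 for $\tau_h$.

The leg path from $h$ to a child is simple and stays below $h$. By Lemma 5.2, every edge is recovered within
$$C\sum_h\kappa^{|oh|}\eta_h,\tag{5}$$
provided this quantity is small. It also bounds the errors in the marginals.

Let $\Delta\le p-1$ be the diameter of $\mathcal T$. A longest path passes through $o$ and contains $\Delta-1$ hidden nodes, at most two at each depth. There are $p-1-\Delta$ other hidden nodes, and all depths are at most $\lceil\Delta/2\rceil$. Hence
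$$\sum_h\kappa^{|oh|}\le C(p-\Delta)\kappa^{\Delta/2}\le C\kappa^{p/2}.$$
The expectation of (5) is at most $C\kappa^{p/2}/\sqrt N$. Markov's inequality completes the proof. ∎

In the remaining proofs we use that, with probability $0.99$, all local errors are at most $\eta=C\sqrt{\log p/N}$.

**Theorem 7.3(b).** The triplet $\tau_{v_j}$ contains $x_j$, so it gives $M_{v_jx_j}$. Equation (3) then gives $M_{v_jv_{j'}}$ within $C\eta$ on every edge of the index graph.

Root the chain at $x_1$. Join $i$ to $i+1$ by a simple path inside the window of Definition 6.1. If $k\ge3$, Lemma 5.2 bounds the error by $C\eta\sum_{r\le\mu+1}\kappa^r\le C\kappa^\mu\eta$.

If $k=2$, write $\operatorname{dist}(v_i,v_{i+1})$ as a signed sum along this path of the terms
$$\operatorname{dist}(x_j,x_{j'})-\operatorname{dist}(v_j,x_j)-\operatorname{dist}(v_{j'},x_{j'}).$$
The sum uses $O(\mu)$ independent estimates, each at most twice. By Lemma 4.1 and a union bound, all edge errors are at most $C(\sqrt{\mu\log p/N}+\mu/N)$ with probability $0.99$. Signs are multiplied along the same path. ∎

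**Theorem 7.3(c).** Root $\mathcal T$ at a leaf $x$. Partition its edges into descending paths $w_0,\dots,w_m$ ending at leaves, by continuing each path into a child with the most leaves. A route from the root meets at most $1+\log_2p$ of these paths. Process them from the bottom up.

Suppose all local quantities, and all edges of the branches hanging from $w_1,\dots,w_{m-1}$, are known within $\eta'$. Extend the path to $x$. Equation (3) gives, within $C\eta'$, the matrix on each edge of the index graph among $w_1,\dots,w_m$. For $i>\mu$ the linking window lies in this range, so Lemma 5.2 gives $M_{w_iw_{i+1}}$ within $C^\mu\eta'$.

Recover the remaining at most $\mu+1$ edges from the bottom up by
$$M_{hv}=M_{ha}M_{va}^{-1},\tag{6}$$
where $a$ is the leaf of $\tau_h$ in the subtree of $v$. Here $M_{va}$ is a product of at most $D$ matrices already estimated, so each step loses a constant factor. The edge at $x$ comes directly from its neighbor's triplet.

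Each level of paths thus loses a factor $C^\mu$, and the final error is at most $p^{C\mu}\eta$. ∎

## G PROOF OF THEOREM 7.4

**Lemma G.1.** Split the vertices of a chordal graph into two sets that each induce a connected subgraph. Then the crossing edges form a connected graph.

*Proof.* Otherwise there is a cycle with exactly two crossing edges, lying in different components of the crossing graph. Take a shortest such cycle. Its crossing edges are disjoint, so it has length at least four and has a chord.

A chord within one side gives a shorter such cycle. A crossing chord gives two shorter cycles, each with two crossing edges, and in one of them these edges lie in different components. Both cases contradict minimality. ∎

Root $\mathcal T$ at $x$. For hidden $v$, let $B_v$ be the graph of available pairs with exactly one leaf below $v$.

The leaves on either side of an edge of $\mathcal T$ induce a connected graph of available pairs. This follows by induction, since each hidden node's triplet joins its two sub-branches. Lemma G.1 therefore shows that $B_v$ is connected. It contains the leaves of $\tau_v$, and it has at most $C$ vertices because all lie within $D$ edges of $v$.

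On each edge $ab$ of $B_v$,
$$\operatorname{dist}(a,b)=\operatorname{dist}(v,a)+\operatorname{dist}(v,b),\qquad\Sigma_{ab}=M_{va}^\top\Sigma_{vv}M_{vb}.$$
Start at a leaf of $\tau_v$ and solve these equations along a spanning tree of $B_v$. This gives $\operatorname{dist}(v,a)$ and $M_{va}$ within $C\eta$ at every vertex $a$ of $B_v$.

Run Procedure 1, replacing $H_v$ by these distances whenever a root $v$ is created. This requires only $\mathcal X_v$ and $\tau_v$, and live triplets meet $\mathcal X_v$ only in vertices of $B_v$. All score errors are now at most $C\eta<\alpha/4$, so Appendix C shows that the tree is recovered.

For an edge $hv$ with $v$ hidden, the leaf $a$ in (6) belongs to $B_v$. So (6) gives $M_{hv}$ within $C\eta$. Edges at leaves come directly from triplets. ∎

## H PROOF OF THEOREM 7.5

Recover the chain by Lemma 4.2. The order of the two leaves at each end is immaterial, as their edges come directly from triplets. Write $M_j=M_{v_jv_{j+1}}$. For $a\le b$, put $R_{ab}=M_a\cdots M_{b-1}$ and $R_{ba}=R_{ab}^{-1}$.

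As in Appendix F, we know $R_{ab}$ within $C\eta$ on each edge of the index graph. The learner picks any matrices $M'_j$ with $\|M'_j\|,\|M_j'^{-1}\|\le C$ whose products $R'_{ab}$ fit these estimates within $C\eta$. The true matrices are feasible. (Reversing the chain transposes this system, up to the known factors $\Sigma_{v_jv_j}$, so either orientation can be used.) We show that every feasible choice is close to the truth.

**Step 1: transport of the discrepancy.** Put $Y_{ab}=R_{ab}^{-1}R'_{ab}-I$. Start at $(a,b)=(i,i+1)$, and repeatedly advance the smaller index to a larger neighbor in the index graph. Always $|a-b|\le D$, and within $2p$ steps we reach $a=b$, where $Y_{ab}=0$. The two kinds of step give
$$Y_{a'b}=Y_{ab}+O(\eta),\qquad Y_{ab'}=R_{bb'}^{-1}Y_{ab}R_{bb'}+O(\eta).$$
Thus $Y=M_i^{-1}M'_i-I$ is a sum of at most $2p$ terms
$$G\Delta G^{-1},\qquad\|\Delta\|\le C\eta,\quad G=R_{i+1,b},\quad b\ge i+1.\tag{7}$$
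Absorbing one factor into $\Delta$ if necessary, we may assume $b<p$ or $G=I$.

**Step 2: anti-concentration.** Let $A,B\in\mathbb R^{n\times r}$ have orthonormal columns and be independent of $M_j$. Given $A$ and $B$, the matrix $A^\top M_jB$ has density at most $C\rho^{-r^2}$, supported in a ball of radius $C\rho$.

If its least singular value is at most $t$, some row is within $\sqrt r\,t$ of the span of the others. Integrating over that row bounds the probability by $Ct/\rho$. Take $t=c\rho/p^2$. With probability $0.99$, all of the $O(p^2)$ determinants of this form used below have absolute value at least $t^n$. Put $\beta=ct^n$.

**Step 3: the right end makes $Y$ nearly strictly upper triangular.** Let $F_p$ be the standard complete flag of $\mathbb R^n$, and put $F_j=M_jF_{j+1}$. Let $Q_j$ be an orthonormal basis adapted to $F_j$, and let $Q_j^{(r)}$ denote its first $r$ columns.

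In the bases $Q_b$ and $Q_{i+1}$, the matrix $G=R_{i+1,b}$ is upper triangular. Call its diagonal entries $d_r$ and its singular values $\sigma_1\ge\dots\ge\sigma_n$. Let $A$ hold its top $r$ right singular vectors. Both $A$ and $Q_{b+1}$ are independent of $M_b$, so
$$|d_1\cdots d_r|\ \ge\ \sigma_1\cdots\sigma_r\,|\det(A^\top Q_b^{(r)})|\ \ge\ c\,\sigma_1\cdots\sigma_r\,|\det(A^\top M_bQ_{b+1}^{(r)})|\ \ge\ \beta\,\sigma_1\cdots\sigma_r .$$
For $G=I$ the resulting bound is trivial.

Every $r\times r$ minor is at most $\sigma_1\cdots\sigma_r$ in absolute value. It follows that $\beta\sigma_r\le|d_r|\le\sigma_r/\beta$. For $s\ge r$, the product $d_1\cdots d_{r-1}G_{rs}$ is such a minor, so $|G_{rs}|\le|d_r|/\beta$.

Hence $G=\operatorname{diag}(d)\,K$, where $K$ is unit upper triangular with entries at most $1/\beta$, and $|d_s/d_r|\le\beta^{-2}$ for $s\ge r$. Therefore
$$\|G^{-1}ZG\|\le\beta^{-C}\|Z\|\qquad\text{for every upper triangular }Z.$$
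By (7), $|\operatorname{tr}(ZY)|\le Cp\eta\beta^{-C}\|Z\|$ for all such $Z$. So in the basis $Q_{i+1}$, the matrix $Y$ is within $\delta=Cp\eta\beta^{-C}$ of a strictly upper triangular matrix.

**Step 4: combining the two ends.** Apply Steps 1–3 to the reversed sequence $M_{p-1}^\top,\dots,M_1^\top$. This gives an orthonormal basis $\tilde Q_i$, depending only on $M_1,\dots,M_{i-1}$, in which $M'_iM_i^{-1}-I$ is within $\delta$ of a strictly lower triangular matrix.

Put $B=\tilde Q_i^\top M_iQ_{i+1}$ and $B'=\tilde Q_i^\top M'_iQ_{i+1}$. Then
$$B'-B=BY_++O(\delta)=Y_-B+O(\delta),$$
with $Y_+$ strictly upper triangular and $Y_-$ strictly lower triangular.

Both bases are independent of $M_i$. By Step 2, all leading principal minors of $B$ are at least $\beta$ in absolute value. So $B=LR$ with $L$ lower triangular and $R$ upper triangular, where both factors and their inverses have norm at most $\beta^{-C}$.

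The matrix $L^{-1}(B'-B)R^{-1}$ is within $\beta^{-C}\delta$ of both $RY_+R^{-1}$ and $L^{-1}Y_-L$. The first is strictly upper triangular and the second is strictly lower triangular, so this matrix has norm at most $\beta^{-C}\delta$.

We conclude that $\|M'_i-M_i\|\le(p/\rho)^C\eta$ for every $i$. Since $\eta=C\sqrt{\log p/N}$, the theorem follows. ∎
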